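# The Worst-Case Age Loss of Earliest $k$ Multicast with Multiple Update Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buyukates, Soysal and Ulukus multicast two update streams to $n$ nodes by drawing the type of each update at random and stopping after the earliest $k_1$ or $k_2$ deliveries. We determine the largest factor by which a causal scheduling and termination policy with full feedback can improve on this scheme. We assume at-will update generation and shifted exponential link delays with positive shifts, and we let $n\to\infty$ with the delay parameters fixed. The type probabilities of the scheme are tuned together with its thresholds. In this setting, the scheme matches every causal policy within a factor $\sqrt2$ in both ages simultaneously, and $\sqrt2$ is best possible. For any number of streams the factor is at most $7/3$. We also give networks in which it is arbitrarily close to $54/25=2.16$ or larger, so the factor 2 known for randomized scheduling of equal-length updates does not extend to this model.

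## I. Introduction

The age of information at a receiver is the time since the generation of the freshest update it holds. In a multicast network, waiting for slow receivers makes the information at the fast receivers stale. Reference [2] balances these effects by terminating each update after its earliest $k$ deliveries, which keeps the age bounded as the network grows. Multihop networks are treated in [3], deadlines in [4], and a Markov decision formulation of preemption for one stream in [5]. Reference [1] lets two streams share the network and computes the pareto optimal curve of the earliest $k_1,k_2$ scheme. That curve is optimal only within the scheme. A source could also order the streams deliberately, track the age of every node, and adapt its termination times.

The closest guarantees for random stream selection concern models in which each update has one recipient. For single-slot updates, the best randomized policy is within a factor 2 of the optimal weighted age [6]. For updates of mixed sizes, [7] proves a factor below 3 for a randomized policy that interleaves packets of different updates. Competitive ratios under random arrivals are given in [8], and cyclic schedules for two sources are optimized in [9], [10]. These results do not cover multicast, where the termination rule sets both the length of an update and its delivery probability.

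In this work, we compare the at-will scheme of [1], with tuned type probabilities and large $n$, against all causal policies in the same network. We show that its worst-case loss is exactly $\sqrt2$ for two streams. For many streams, we place the worst-case loss between $54/25$ and $7/3$, without determining it exactly.

The main step is a lower bound on the age of each stream that accounts both for its share of time and for the blocking caused by long updates of other streams. Bounds based on time shares are standard [6], [7], and the role of blocking by long messages was recognized for data broadcast in [11]. We combine the two effects by measuring age on a clock that slows down during long updates.

## II. System Model and Age Metric

A source sends $m$ update streams to $n$ nodes. An update of type $s$ reaches each node after a delay of $c_s>0$ plus an exponential time with mean $b_s=1/\lambda_s$. Delays are independent across nodes and updates. One update is in service at a time, and it is generated when its service starts. When the source terminates an update, the undelivered copies are discarded.

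A *causal policy* chooses the start time, type and termination time of every update. It may idle and randomize, and it observes each delivery instantly, including the identity of the node. Let $\Delta_{s,i}(t)$ be the type $s$ age at node $i$, with $\Delta_{s,i}(0)=0$. The average type $s$ age is

$$\limsup_{\tau\to\infty}\frac1\tau\,E\int_0^\tau\frac1n\sum_{i=1}^n\Delta_{s,i}(t)\,dt .$$

For fixed delay parameters, a finite vector $(\Delta_1,\dots,\Delta_m)$ is *achievable* if it is the limit of the average ages of some sequence of causal policies with $n\to\infty$.

The *earliest $k$ scheme* of [1] never idles. Each update is independently of type $s$ with probability $p_s>0$, and is then terminated after $k_s=\lceil\alpha_sn\rceil$ deliveries, where $0<\alpha_s<1$. We denote its limiting ages as $n\to\infty$ by $\hat\Delta_s$.

The *worst-case loss* $R_m$ is the infimum of all $R$ with the following property: for all delay parameters and every achievable vector, some choice of $(p_s,\alpha_s)_{s\le m}$ gives $\hat\Delta_s\le R\Delta_s$ for every $s$.

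## III. Age Analysis

### A. The Earliest $k$ Scheme

We omit the stream index when one stream is under discussion. For a duration $T>c$, let $u=T-c$, $q=e^{-u/b}$ and $\alpha=1-q$. Define

$$y(T)=\frac T\alpha,\qquad \varphi(T)=b+\frac c\alpha+\frac T2,\qquad \xi(T)=\varphi(T)-y(T)=b+\frac c2-\frac u2\coth\frac u{2b}.$$

As $n\to\infty$, the duration of a type $s$ update converges in mean square to $T_s=c_s-b_s\log(1-\alpha_s)$. With $Y=\sum_rp_rT_r$, [1, Theorem 1 and Corollary 1] give, after rearrangement,

$$\hat\Delta_s=b_s-\frac{u_s}{\alpha_s}+\frac{Y}{p_s\alpha_s}+\frac{\sum_rp_rT_r^2}{2Y}.\tag{1}$$

The derivation in [1] uses only the first two moments of the duration of the other type. Merging all types $r\ne s$ therefore gives (1) for every $m$. In terms of the time shares $\sigma_s=p_sT_s/Y$,

$$\hat\Delta_s=\xi_s(T_s)+\frac{y_s(T_s)}{\sigma_s}+\frac12\Big(\sum_r\sigma_rT_r-T_s\Big).\tag{2}$$

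Any durations $T_s>c_s$ and positive shares with sum 1 are realized by taking $p_s\propto\sigma_s/T_s$. The next lemma collects the properties of these functions that we need.

**Lemma 1.** *The function $y$ has a unique minimizer $T^*$. Let $y^*=y(T^*)$ and $W=b+\sqrt{2cy^*}$.*

1. *We have $\varphi(T)\ge W$ for all $T>c$, and $0\le\xi(T^*)\le\sqrt2\,(W-y^*)$.*
2. *The quantity $V=b+c+y^*-W$ satisfies $V\ge0$ and $V+T^*/2\ge 3y^*/4$.*
3. *If $\bar T>c$ and $\min(\bar T,T^*)\le T\le T^*$, then $y(T)\le y(\bar T)$ and $0\le\xi(T)\le\sqrt2\,(\varphi(\bar T)-y(T))$.*

**Proof:** The sign of $y'$ is that of $b(e^{u/b}-1)-u-c$, which increases from $-c$ to $\infty$. Thus $y$ decreases up to a unique minimizer, at which $y^*=b/q$.

Choose the time unit so that $y^*=1$. With $\alpha$ evaluated at $T^*$, we get $b=1-\alpha$, $T^*=\alpha$ and

$$c=\alpha+(1-\alpha)\log(1-\alpha)=\sum_{l\ge2}\frac{\alpha^l}{l(l-1)}\in\Big[\frac{\alpha^2}2,\ \alpha^2\Big].$$

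Hence $v=\sqrt{2c}$ lies in $[\alpha,\sqrt2\alpha]$, and $W=1+v-\alpha\ge1$.

For part 1, $\varphi(T)=b+cy(T)/T+T/2\ge W$ by the AM-GM inequality. Moreover,

$$\varphi(T^*)-W=\frac{(v-\alpha)^2}{2\alpha}\le(\sqrt2-1)(W-1).$$

Adding $W-1$ gives the bounds on $\xi(T^*)$.

For part 2, $V=1-v+v^2/2\ge0$, and

$$V+\frac\alpha2\ge1-\Big(1-\frac1{2\sqrt2}\Big)v+\frac{v^2}2\ge1-\frac12\Big(1-\frac1{2\sqrt2}\Big)^2>\frac34 .$$

Part 3 follows from part 1 if $\bar T\ge T^*$. Otherwise $\bar T\le T\le T^*$. The function $\varphi$ is convex with $\varphi'(T^*)=1/2-c/\alpha^2\le0$, so both $y$ and $\varphi$ are nonincreasing on $[\bar T,T^*]$. Since $\xi$ is decreasing, $0\le\xi(T^*)\le\xi(T)\le\varphi(\bar T)-y(T)$. $\blacksquare$

### B. Lower Bounds for Causal Policies

A causal policy may use a different duration for every update. The following lemma lets us replace these durations by their mean.

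**Lemma 2.** *For $\gamma>0$ and $u\ge0$, let*

$$\Psi(u)=\max_a\Big\{\big(\gamma(1-e^{-u})+ue^{-u}\big)a-\tfrac12(1-e^{-2u})a^2\Big\}.$$

*If $\bar u>0$ and $\Psi'(\bar u)\ge0$, then $\Psi(u)\le\Psi(\bar u)+\Psi'(\bar u)(u-\bar u)$ for all $u\ge0$.*

**Proof:** The function $\Psi$ is continuous at 0. For $u>0$, the maximizer multiplied by $e^{-u}$ is

$$\delta=\frac\gamma{e^u+1}+\frac u{e^{2u}-1}.$$

The second term has derivative in $[-1/2,0)$, so $0<-\delta'\le\gamma e^{-u}+1/2$. Differentiation gives $\Psi'=\delta(\chi+\delta)$ and $\Psi''=\delta'\chi-\delta$, where

$$\chi=\gamma+1-u-2\delta=(\gamma-u)\tanh\frac u2+1-\frac u{\sinh u}.$$

We claim that $\Psi''<0$ wherever $\Psi'\ge0$. This is immediate if $\chi\ge0$. If $\chi<0$, then $\gamma<u$, so $|\delta'|\le 1/e+1/2<1$. Also, $\Psi'\ge0$ gives $|\chi|\le\delta$. Thus $\Psi''<0$ in this case too.

Consequently, $\Psi'$ decreases while it is nonnegative, and it cannot return to zero once it is negative. Hence $\Psi'\ge\Psi'(\bar u)$ to the left of $\bar u$, and $\Psi'\le\Psi'(\bar u)$ to the right. $\blacksquare$

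In the following theorem, $\rho_s$ and $\bar T_s$ are the limiting time share and mean duration of the type $s$ updates.

**Theorem 1.** *For every achievable vector, there are $\rho_s>0$ with $\sum_s\rho_s\le1$ and $\bar T_s>c_s$ such that the following hold for every $s$.*

*(a) Let $L$ be a set of streams with $s\notin L$, let $0<\kappa\le1$, and let $\omega=1-(1-\kappa)\sum_{r\in L}\rho_r$. Then*

$$\Delta_s\ge\omega\Big[\varphi_s(\bar T_s)+\Big(y_s(\bar T_s)-\frac{\bar T_s}2\Big)\Big(\frac\omega{\rho_s}-1\Big)\Big]+\frac{1-\kappa^2}2\sum_{r\in L}\rho_r\bar T_r.\tag{3}$$

*(b) With $W_s$ and $V_s$ as in Lemma 1,*

$$\Delta_s\ge W_s+(1-\rho_s)V_s+\frac12\sum_{r\ne s}\rho_r\bar T_r.\tag{4}$$

**Proof:**

*Step 1: Shares and durations.* For each policy in the sequence, choose a horizon $\tau\ge n$ so large that, for every $s$, the expected area under the node-averaged type $s$ age on $[0,\tau]$ is at most $(\Delta_s+o(1))\tau$. Terminate service at time $\tau$. All asymptotic notation refers to $n\to\infty$.

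A type $s$ update that lasts less than $c_s$ reaches no node, and we count it as idle time. We may draw the source's randomness in advance. As no feedback arrives in the first $c_s$ time units, it is then known at the start of an update whether the update counts.

Let $N_s\le\tau/c_s$ be the number of type $s$ updates. Pass to a subsequence on which $E[N_s]/\tau\to f_s$ and the expected fraction of time spent on type $s$ tends to $\rho_s$.

A node with $K$ deliveries of type $s$ has age area at least $\tau^2/(2K+2)$. By Jensen's inequality, the expected number of deliveries per node is therefore at least a positive constant times $\tau$. This number is at most $E[N_s]$. It is also at most $E[\sum_j(T_j-c_s)]/b_s$, where the $T_j$ are the type $s$ durations. Thus $f_s>0$ and $\bar T_s:=\rho_s/f_s>c_s$. By Cauchy–Schwarz,

$$E\sum_jT_j^2\ge(\rho_s\bar T_s-o(1))\,\tau.\tag{5}$$

*Step 2: A slowed clock.* Fix $s$, omit its index, and choose the time unit so that $b=1$. Let the clock $C(t)$ run at speed $\kappa$ during updates with types in $L$, and at speed 1 otherwise. Then $E[C(\tau)]/\tau\to\omega\ge\rho$.

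Measure both type $s$ ages and elapsed time on this clock, and let $A$ be the resulting area under the node-averaged age. Slowed ages never exceed true ages. At true time $v$ into an update with type in $L$, true area accrues faster than slowed area by at least $(1-\kappa^2)v$. Using (5),

$$\Delta_s\ge\limsup\frac{E[A]}\tau+\frac{1-\kappa^2}2\sum_{r\in L}\rho_r\bar T_r.\tag{6}$$

In particular, $E[A]=O(\tau)$. All ages and times below refer to the slowed clock.

Let the $j$th type $s$ update have duration $T_j=c+u_j$ and link delays $X_{ij}$. Let $a_{ij}$ be the age of node $i$ at its start. Define

$$D_j(v)=\frac1n\sum_ia_{ij}\mathbf 1\{X_{ij}>c+v\},\qquad a_j=D_j(0),\qquad d_j=D_j(u_j).$$

The node-averaged age at time $c+v$ into this update is $c+v+D_j(v)$, and at its end it is $g_j=T_j+d_j$.

Let $G_0=a_1$ be the time before the first type $s$ update. Let $G_j$ be the time from the end of update $j$ to the next type $s$ update, or to the horizon if $j=N$. Then $a_{j+1}=g_j+G_j$, which also defines $a_{N+1}$. Integration gives

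$$A=\sum_{j=0}^N\frac{G_j^2}2+\sum_{j=1}^N\Big[\frac{T_j^2}2+ca_j+\int_0^{u_j}D_j(v)\,dv+G_jg_j\Big].\tag{7}$$

Substituting $T_j+G_j=a_{j+1}-d_j$ and shifting the index yields

$$A=\frac{a_{N+1}^2}2+\sum_{j=1}^N\Big[\frac{a_j^2-d_j^2}2+c(a_j-d_j)+\int_0^{u_j}(D_j(v)-d_j)\,dv\Big],\tag{8}$$

$$C(\tau)=a_{N+1}+\sum_{j=1}^N(a_j-d_j).\tag{9}$$

Every term in (7) and (8) is nonnegative. Hence $\sum T_j^2$, $\sum G_j^2$, $\sum(a_j^2-d_j^2)$ and $a_{N+1}^2$ all have expectation $O(\tau)$.

*Step 3: The effect of feedback.* Let $q_j=e^{-u_j}$ and $Z_j(v)=D_j(v)-a_je^{-v}$. Put

$$z_j=Z_j(u_j)=d_j-q_ja_j,\qquad Q_j=\frac1{n^2}\sum_ia_{ij}^2\mathbf 1\{X_{ij}\le T_j\}.$$

Condition on the history at the start of update $j$. Each waiting node $i$ lowers $D_j$ by $a_{ij}/n$ at rate 1, and $u_j$ is a bounded stopping time. Dynkin's formula for $D_j$, $D_j^2$ and $Z_j^2$ gives

$$E[a_j-d_j]=E\int_0^{u_j}D_j\,dv,\tag{10}$$

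$$E[a_j^2-d_j^2]=2E\int_0^{u_j}D_j^2\,dv-E[Q_j],\qquad E[z_j^2]+2E\int_0^{u_j}Z_j^2\,dv=E[Q_j].\tag{11}$$

Suppose node $i$ receives update $j$. The interval from the generation of its previous received update (or from time 0) to the start of update $j$ has length $a_{ij}$. It contributes at least $a_{ij}^2/2$ to the area of node $i$. For each node these intervals are disjoint, so $\sum_jQ_j\le2A/n$.

Thus $E\sum z_j^2=O(\tau/n)$ by (11). Since $E\sum(1+u_j)^2=O(\tau)$, Cauchy–Schwarz gives

$$E\sum_j(1+u_j)|z_j|=o(\tau).\tag{12}$$

For $0<\epsilon<1$, we have $D_j^2\ge(1-\epsilon)a_j^2e^{-2v}-(1/\epsilon-1)Z_j^2$. Hence (11) implies

$$E[a_j^2-d_j^2]\ge(1-\epsilon)E[(1-q_j^2)a_j^2]-E[Q_j]/\epsilon .$$

Take $\epsilon=n^{-1/2}$ and sum over $j$. The sum on the left is $O(\tau)$, so

$$E\sum_j(a_j^2-d_j^2)\ge E\sum_j(1-q_j^2)a_j^2-o(\tau).\tag{13}$$

*Step 4: Proof of (a).* Fix $\gamma>0$. Equations (8)–(10), followed by (12) and (13), give

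$$\begin{aligned}E[A-(\gamma+1+c)C(\tau)]&\ge E\sum_j\Big[\frac{a_j^2-d_j^2}2-\gamma(a_j-d_j)-u_jd_j\Big]-O(1)\\&\ge-E\sum_j\Psi(u_j)-o(\tau).\end{aligned}$$

Let $\bar u,\bar q,\bar\alpha$ correspond to $\bar T$, and let $P=\omega/f=\omega\bar T/\rho$, so that $P>\bar u$. Choose

$$\gamma=\frac{(1+\bar q)P-\bar u\bar q}{\bar\alpha}>0 .$$

The maximizer in $\Psi(\bar u)$ is then $P/\bar\alpha$, and

$$\Psi(\bar u)=\frac{(1+\bar q)P^2}{2\bar\alpha},\qquad\Psi'(\bar u)=\frac{\bar qP}{\bar\alpha}\Big(1+\frac{P-\bar u}{\bar\alpha}\Big)>0 .$$

Since $E\sum_j(u_j-\bar u)=o(\tau)$, Lemma 2 gives $E\sum_j\Psi(u_j)\le f\Psi(\bar u)\tau+o(\tau)$. Therefore

$$\liminf\frac{E[A]}\tau\ge\omega\Big[1+c-\frac{\bar u\bar q}{\bar\alpha}+\Big(y(\bar T)-\frac{\bar T}2\Big)\frac\omega\rho\Big].$$

Now $1+c-\bar u\bar q/\bar\alpha=\varphi(\bar T)-\big(y(\bar T)-\bar T/2\big)$, so (6) gives (3).

*Step 5: Proof of (b).* Take $L=\emptyset$, so that the clock is the true one. We first show that few updates end with a node-averaged age much below $y^*$.

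Fix $0<\epsilon<1$ and let $\ell=(1-\epsilon)y^*$. Put $w_j=(\ell-g_j)_+$, with $g_0=0$, and let $B=\{1\le j\le N:w_j>0\}$. From $T_j\ge(1-q_j)y^*$ and $T_j\ge c$, we get $T_j\ge(1-q_j)\ell+\epsilon c$. Since $g_j=T_j+q_ja_j+z_j$ and $a_j\ge g_{j-1}$, it follows that

$$w_j\le w_{j-1}+|z_j|-\epsilon c\,\mathbf 1\{j\in B\}.$$

Summing and using (12) gives $E|B|=o(\tau)$. By Cauchy–Schwarz, $E\sum_{j\in B}(c+G_j)=o(\tau)$. Also $E[G_0]=o(\tau)$. Hence

$$E\sum_{j=1}^N(c+G_j)g_j\ge\ell\,(cf+1-\rho)\tau-o(\tau).\tag{14}$$

We now evaluate (7), using $E[a_{N+1}]=o(\tau)$ and three facts:

- The integrals have total expectation $\tau-o(\tau)$, by (9) and (10).
- We have $\sum_{j=1}^Na_j=\sum_{j=1}^Ng_j+\sum_{j=0}^NG_j-a_{N+1}$.
- Each update of another type lies within one gap, so $\sum G_j^2$ is at least the sum of the squared durations of those updates.

Combine these with (5) and (14), and let $\epsilon\to0$. This gives

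$$\Delta_s\ge b+\rho\Big(\frac{cy^*}{\bar T}+\frac{\bar T}2\Big)+(1-\rho)(c+y^*)+\frac12\sum_{r\ne s}\rho_r\bar T_r .$$

Finally, $cy^*/\bar T+\bar T/2\ge W-b$, which gives (4). $\blacksquare$

The next corollary expresses (3) through the quantities that appear in (2).

**Corollary 1.** *In Theorem 1(a), let $\min(\bar T_s,T_s^*)\le T_s\le T_s^*$, and write $y_s=y_s(T_s)$ and $\xi_s=\xi_s(T_s)$. Then $\xi_s\ge0$ and*

$$\Delta_s\ge\frac{\omega\xi_s}{\sqrt2}+\frac{\omega y_s}2\Big(1+\frac\omega{\rho_s}\Big)+\frac{1-\kappa^2}2\sum_{r\in L}\rho_r\bar T_r.\tag{15}$$

**Proof:** Part 3 of Lemma 1 gives $\xi_s\geq 0$ and $\varphi_s(\bar T_s)\ge y_s+\xi_s/\sqrt2$. As $y_s(\bar T_s)\ge\bar T_s$, it also gives $y_s(\bar T_s)-\bar T_s/2\ge y_s/2$. Substitute these into (3), noting that $\omega\ge\rho_s$. $\blacksquare$

### C. Two Update Streams

Our examples compare the scheme with cyclic schedules. Let all $b_s=b$, and repeat a fixed pattern in which each type $s$ update lasts $c_s+\sqrt b$. The resulting ages do not depend on $n$, so they are achievable. A node misses each update independently with probability $e^{-1/\sqrt b}$. Thus, as $b\to0$,

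$$\Delta_s\to c_s+\frac{\sum S^2}{2\sum S},\tag{16}$$

where $S$ ranges over the limiting times between consecutive type $s$ starts in one period. On the other hand, since $T_s/\sigma_s-u_s\ge c_s/\sigma_s$, equation (1) shows that every earliest $k$ scheme satisfies

$$\hat\Delta_s\ge\frac{c_s}{\sigma_s}+\frac12\sum_r\sigma_rT_r\ge\frac{c_s}{\sigma_s}+\frac12\sum_r\sigma_rc_r.\tag{17}$$

We can now determine the worst-case loss for the network of [1].

**Theorem 2.** *$R_2=\sqrt2$. Specifically, for every achievable $(\Delta_1,\Delta_2)$, there are type probabilities and threshold ratios with $\hat\Delta_1\le\sqrt2\Delta_1$ and $\hat\Delta_2\le\sqrt2\Delta_2$. No smaller constant holds for all delay parameters, even if only the weighted sums $\beta\Delta_1+(1-\beta)\Delta_2$ are compared and the scheme is tuned for each $\beta\in(0,1)$.*

**Proof:** *Upper bound.* Take $\rho_s$ and $\bar T_s$ from Theorem 1. Set $T_s=\min(\bar T_s,T_s^*)$, and label the streams so that $T_1\le T_2$. Then increase $T_1$ to $\min(T_1^*,T_2)$.

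Let $h(\rho)=\sqrt2\rho/(1+\rho)$. Corollary 1 with $L=\emptyset$ gives

$$\sqrt2\Delta_s\ge\xi_s+\frac{y_s}{h(\rho_s)},\qquad s=1,2.\tag{18}$$

Write $\rho=\rho_2$ and $\sigma=h(\rho)\in(0,1/\sqrt2)$. Choose the shares $\sigma_2=\sigma$ and $\sigma_1=1-\sigma$. Since $T_1\le T_2$, (2) and (18) give $\hat\Delta_2\le\sqrt2\Delta_2$. For stream 1 there are two cases.

Suppose first that $T_1=T_2$. Then the last term of (2) vanishes. As $h$ is increasing and concave, $h(\rho_1)+h(\rho_2)\le2h(1/2)<1$. Thus $\sigma_1\ge h(\rho_1)$, and (18) gives $\hat\Delta_1\le\sqrt2\Delta_1$.

Otherwise, $T_1=T_1^*$. Choose the time unit so that $y_1^*=1$. Theorem 1, Lemma 1 and $\rho_1\le1-\rho$ give

$$\Delta_1\ge W_1+\frac\rho{2(1-\rho)},\qquad\Delta_1\ge W_1+\rho V_1+\frac{\rho T_2}2 .$$

Multiply the first bound by $\sigma$ and the second by $\sigma/\rho$. These weights sum to $\sqrt2$, and $\rho/(1-\rho)=\sigma/(\sqrt2-2\sigma)$. Hence

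$$\sqrt2\Delta_1\ge\sqrt2W_1+\sigma V_1+\frac{\sigma T_2}2+\frac{(\sigma/2)^2}{1/\sqrt2-\sigma}.$$

By (2) and part 1 of Lemma 1,

$$\hat\Delta_1\le\sqrt2(W_1-1)+\frac1{1-\sigma}+\frac{\sigma(T_2-T_1^*)}2 .$$

On subtracting, $T_2$ cancels. Part 2 of Lemma 1 then gives $\sqrt2\Delta_1-\hat\Delta_1\ge\sqrt2-1-F(\sigma)$, where

$$F(\sigma)=\frac\sigma{1-\sigma}-\frac{(\sigma/2)^2}{1/\sqrt2-\sigma}-\frac{3\sigma}4 .$$

It remains to bound $F$. Since $1-\sigma=(1/\sqrt2-\sigma)+1/(2+\sqrt2)$, Cauchy–Schwarz gives, for every real $z$,

$$\frac{z^2}{1-\sigma}-\frac{(\sigma/2)^2}{1/\sqrt2-\sigma}\le(2+\sqrt2)\Big(z-\frac\sigma2\Big)^2 .$$

We apply this in two ranges:

- For $\sigma\le0.55$, taking $z=\sigma$ gives $F(\sigma)\le\sigma/4+(2+\sqrt2)\sigma^2/4<0.40$.
- For $\sigma\ge0.55$, taking $z=1$ gives $F(\sigma)\le(2+\sqrt2)(1-\sigma/2)^2-1-3\sigma/4<0.39$.

In both ranges $F(\sigma)<\sqrt2-1$, so $\hat\Delta_1\le\sqrt2\Delta_1$.

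*Lower bound.* For an integer $M\ge2$, let $c_1=1$ and $c_2=M^2$. Repeat a pattern of $M^3-M^2$ type 1 updates followed by one type 2 update. This is the form of pattern identified in [9]. By (16), as $b\to0$,

$$\Delta_1\to\frac{M+3+1/M}2,\qquad\Delta_2\to\frac{M^3}2+M^2 .$$

The product of these limits is $(1+O(1/M))M^4/4$. By (17), every earliest $k$ scheme has

$$\hat\Delta_1\hat\Delta_2\ge\frac{\sigma_2c_2}2\cdot\frac{c_2}{\sigma_2}=\frac{M^4}2 .$$

For sufficiently small $b$, the AM-GM inequality therefore gives

$$\frac12\Big(\frac{\hat\Delta_1}{\Delta_1}+\frac{\hat\Delta_2}{\Delta_2}\Big)\ge\sqrt2-O(1/M).$$

The left side is the ratio of the weighted sums for $\beta=\Delta_2/(\Delta_1+\Delta_2)$. Letting $M\to\infty$ completes the proof. $\blacksquare$

Thus, the large $n$ pareto curve of [1], optimized over $p_1$ and scaled by $1/\sqrt2$, is an outer bound for all causal policies.

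We remark that tuning the type probabilities is necessary. If $p_2$ is fixed in the example above, then $\hat\Delta_1\ge\frac12\sum_r\sigma_rT_r\ge Y/2\ge p_2M^2/2$. The cyclic schedule has $\Delta_1=O(M)$, so the loss is unbounded.

The order of limits also matters. Fix $n$, and let $c_1=b_1=c_2=\epsilon$ and $b_2=1$. Alternating updates of duration $2\epsilon$ gives ages $O(\epsilon)$ and $O(1)$. Under any earliest $k$ scheme, a type 2 update has mean duration $\mu\ge1/n$, and the two ages are at least $\sigma_2\mu/2$ and $\mu/(2\sigma_2)$. Their product is at least $1/(4n^2)$. Hence, for fixed $n$, no constant factor holds uniformly over the delay parameters.

### D. Any Number of Update Streams

With more streams, we separate the types into long and short ones. For a long type, its own delivery delay covers the blocking term in (2). For a short type, we cover that term by slowing the clock during the long updates.

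**Theorem 3.** *For every $m\ge2$,*

$$\frac{54}{25+36/\lfloor m/2\rfloor}\le R_m\le\frac73 .$$

*The lower bound holds even for a weighted sum of the ages. In particular, $R_m>2$ for $m\ge38$, and $\liminf_{m\to\infty}R_m\ge54/25$.*

**Proof:** *Upper bound.* Let $R=7/3$ and $T_s=\min(\bar T_s,T_s^*)$. Let $\theta>0$ be the unique solution of

$$\sum_r\rho_r(T_r-\theta)_+=\frac{R^2\theta}2 .$$

Define

$$L=\{r:T_r>\theta\},\qquad x=\sum_{r\in L}\rho_r,\qquad\kappa=\sqrt{1-\frac{180}{343+126x}},\qquad\omega=1-(1-\kappa)x .$$

Since $\sum_{r\in L}\rho_rT_r=(R^2/2+x)\theta$, this choice of $\kappa$ gives

$$R(1-\kappa^2)\sum_{r\in L}\rho_rT_r=(R+1)\theta.\tag{19}$$

Give stream $s$ the share $2\rho_s/R$ if $s\in L$, and $2\rho_s/(R\omega^2)$ otherwise. We first check that these shares sum to at most 1.

As a function of $x\in[0,1]$, $\kappa$ is concave, with $\kappa(0)>0.689$ and $\kappa(1)>0.784$. Thus $\kappa\ge0.689+0.095x$. Using $x^2\ge x-1/4$,

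$$\omega\ge1-0.311x+0.095x^2\ge0.976-0.216x.\tag{20}$$

The function $\sqrt{1-1/(7-6x)}$ is also concave on $[0,1]$. Its tangent at $x=1/2$ is $\frac{\sqrt3}8(\frac92-x)\le0.975-0.216x$. Comparing with (20) gives $\omega^2\ge6(1-x)/(7-6x)$. The total share is therefore at most

$$\frac2R\Big(x+\frac{1-x}{\omega^2}\Big)\le\frac67\Big(x+\frac{7-6x}6\Big)=1 .$$

Give the remaining share to a stream with the smallest $T_s$, and denote the final shares by $\sigma_s$. With $\theta'=\max(\theta,\min_rT_r)$, we have

$$\sum_r\sigma_rT_r\le\theta'+\sum_r\sigma_r(T_r-\theta')_+\le\theta'+R\theta.\tag{21}$$

The second inequality holds because every stream with $T_r>\theta'$ belongs to $L$ and has share exactly $2\rho_r/R$.

If $s\in L$, then $\theta\le\theta'\le T_s\le y_s$. By (2), (21) and Corollary 1 applied with the empty set,

$$\hat\Delta_s\le\xi_s+\frac{Ry_s}{2\rho_s}+\frac{Ry_s}2\le R\Delta_s .$$

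If $s\notin L$, then $\theta'=\theta$. By (2), (21) and (19),

$$\hat\Delta_s\le\xi_s+\frac{R\omega^2y_s}{2\rho_s}+\frac{R(1-\kappa^2)}2\sum_{r\in L}\rho_rT_r .$$

We have $T_r\le\bar T_r$, and (20) gives $R\omega>\sqrt2$. Hence the right side is at most $R\Delta_s$ by (15).

*Lower bound.* Take $M=\lfloor m/2\rfloor$ long streams with $c_s=18$, and $m-M$ short streams with $c_s=7/(m-M)$. In each frame, send every short stream once and then one long stream, taking the long streams in turn. As $b\to0$, the frame length tends to 25. By (16), the limiting ages are at most $25/2+7/M$ for the short streams, and equal $25M/2+18$ for the long streams.

Consider the weighted sum

$$J=9\cdot(\text{mean age of the short streams})+\frac{16}M\cdot(\text{mean age of the long streams}).$$

For the cyclic schedule, the limit of $J$ is at most $25(25/2+18/M)$.

Under an earliest $k$ scheme, let $\sigma$ be the total share of the long streams. By (17) and the convexity of $1/\sigma_s$,

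$$J\ge9\Big(\frac7{1-\sigma}+9\sigma\Big)+16\cdot\frac{18}\sigma .$$

The right side is convex in $\sigma$. Its derivative vanishes at $\sigma=2/3$, where its value is $675$. Dividing $675$ by $25(25/2+18/M)$ gives the claimed bound. $\blacksquare$
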